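# THE MEMORY COST OF A GENERAL LOSS IN ONLINE AUC MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online AUC maximization, each example is compared with the earlier examples of the other class. On a stream in arbitrary order, a random buffer attains average regret $\varepsilon$ by storing about $\varepsilon^{-2}$ of them. We determine the optimal memory, in high dimension $d$, for every convex surrogate loss $\ell$. Up to logarithmic factors and an arbitrarily small change of radius, the best average regret with $kd$ bits is the largest possible $k$-th singular value of the kernel $\ell'(b+\mathbf w^\top x)$. The upper bound is deterministic, and the lower bound holds for all randomized algorithms. We then evaluate the resulting exponent. Suppose the scorers have norm at most $R$, and a complex singularity of $\ell$ nearest to the real line is $t_0+\mathrm ia$ with $|t_0|\le R$. Then the optimal exponent $\theta$ in a memory bound $d\varepsilon^{-\theta}$ is a universal function of $a/R$. For the logistic loss, $\theta=1$ exactly when $R\le\pi$, and beyond this threshold $\theta$ increases continuously towards $2$.

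*Key words and phrases.* AUC maximization, online learning, memory lower bounds, singular values, analytic continuation.

## 1. Introduction

The area under the ROC curve (AUC) [10] measures how often a scoring rule places a positive example above a negative one. It is a standard criterion for imbalanced data, and many algorithms optimize it on data streams [15]. Since the criterion involves pairs of examples, such algorithms must decide what to remember about the past.

For i.i.d. streams, very little is needed. The least square loss has a min-max formulation over single examples [18]. Yang, Shen, Ying and Yuan [17] treated general convex losses by decoupling the two examples with Bernstein polynomials. They asked about other decompositions and about better rates. It was later shown in [16] that pairing each example with its predecessor gives the rate $\mathcal O(T^{-1/2})$ after $T$ examples.

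These methods rely on fresh examples being substitutes for old ones. That fails when the order is arbitrary, as in the original online formulation [19]. In this setting, a random buffer of $k$ examples gives average regret about $k^{-1/2}$ [12]. For the least square loss it suffices to keep means and covariance matrices [8], and a sketch of $k$ vectors approximates the latter with error $1/k$ [9]. A polynomial approximation of degree $m$ gives sufficient statistics for other losses, but there are about $d^m$ of them [11].

Less is known about lower bounds. Those in [1] concern summaries obtained by sampling. For the regularized hinge loss, [2] proves that one-pass optimization needs $\Omega(\varepsilon^{-1/2})$ bits, while evaluating the objective at a query point needs nearly $d/\varepsilon^2$ bits. The latter proof, following [13], uses the spectrum of one kernel matrix on the Boolean cube. These results do not determine how the memory needed for learning depends on the loss.

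This paper determines that dependence. The idea is to replace the fixed polynomial decoupling of [17] by the best possible decoupling, whose error is a singular value. Theorem 3.1 shows that this singular value bounds the optimal regret from both sides, for every convex surrogate. Theorem 3.3 then expresses the optimal memory exponent through the width of the strip in which the loss is analytic. The answer is the inverse of a single function $\kappa$, which does not depend on the loss and which we enclose between two close explicit curves. Every exponent between $1$ and $2$ occurs. The results concern memory only, and we do not claim a polynomial running time.

## 2. Online AUC maximization with general loss and optimal decoupling

The examples are $(x_t,y_t)\in\mathbb R^d\times\{\pm1\}$ with $\|x_t\|\le1$, and the scorers satisfy $\|\mathbf w\|\le R$. For data of norm at most $D$, replace $R$ by $RD$. The surrogate $\ell:\mathbb R\to\mathbb R$ is convex, with right derivative $\ell'$. We assume throughout that $\ell'(0)<0$ and that $\ell$ is not affine on $(-2R,2R)$.

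In round $t$ the learner chooses $\mathbf w_t$, receives $(x_t,y_t)$ and pays $L_t(\mathbf w_t)$, where
$$
L_t(\mathbf w)=\frac1{|I_t|}\sum_{i\in I_t}\ell\big(y_t\mathbf w^\top(x_t-x_i)\big),\qquad I_t=\{i<t:y_i\ne y_t\},
$$
and $L_t=0$ if $I_t$ is empty. The average regret is
$$
\frac1T\Big[\sum_{t=1}^TL_t(\mathbf w_t)-\min_{\|\mathbf w\|\le R}\sum_{t=1}^TL_t(\mathbf w)\Big].
$$
An *$S$-bit learner* carries a state in $\{0,1\}^S$ from one round to the next. It computes $\mathbf w_t$ from the state, and the new state from the old state and $(x_t,y_t)$. Computation, a clock and a random string are free. Let $V(S,d,T)$ be the infimum, over such learners, of the largest expected average regret on a fixed stream.

We write $G$ for the Lipschitz constant of $\ell$ on $[-3R,3R]$. Positive constants $c,C$ may depend on $\ell$ and on fixed radii, but not on $k,d,T$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|_p$ denotes their $\ell_p$ norm.

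**Motivation for using singular values.** A gradient of $L_t$ depends on the past through sums such as $\sum_i\ell'(b+\mathbf w^\top x_i)x_i$. If $\ell'(b+\mathbf w^\top x)$ were a sum of $k$ products $f(x)\tilde f(b,\mathbf w)$, then $k$ stored vectors would determine this sum for every future $(b,\mathbf w)$. The factors in [17] involve both $\mathbf w$ and $x$, so they cannot be stored in this way. We therefore measure the error of the best separation of $x$ from $(b,\mathbf w)$.

A *configuration* consists of finitely many vectors $u_i,v_j$ in the unit ball of some Euclidean space, with positive probability weights $P_i$ and $Q_j$. For an array $K_{ij}$, write $[\![K_{ij}]\!]$ for the matrix $(\sqrt{P_iQ_j}\,K_{ij})_{i,j}$. For a locally bounded function $h$ and $\rho>0$, define
$$
s_k(h;\rho)=\sup\ \sigma_k[\![h(b_j+\rho u_i^\top v_j)]\!],\qquad s_k(\rho)=s_k(\ell';\rho),\tag{2.1}
$$
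where the supremum is over all configurations and all shifts $|b_j|\le\rho$.

### 2.1. Low-dimensional formulation

For distributions $P,P'$ on the unit ball of $\mathbb R^d$, put
$$
F_P(b,\mathbf w)=\mathbb E_{x\sim P}\,\ell(b+\mathbf w^\top x),\qquad
\mathrm{dist}(P,P')=\sup_{|b|\le R,\ \|\mathbf w\|\le R}|F_P-F_{P'}|.
$$
The next theorem projects the data onto the dominant directions of the gradients, as in active subspace methods [6], with an error that is uniform in $(b,\mathbf w)$.

**Theorem 2.1.** *For every finitely supported $P$ and every $k\ge1$, there is an orthogonal projection $\Pi$ of rank at most $2k$ such that the image $\Pi P$ of $P$ satisfies*
$$
\mathrm{dist}(P,\Pi P)\le\sqrt2\,R\,s_k(R).
$$

*Proof.* Let $P$ have atoms $x_i$ with weights $P_i$. The vector $g(b,\mathbf w)=\sum_iP_i\ell'(b+\mathbf w^\top x_i)x_i$ is a subgradient of $F_P(b,\cdot)$.

Take finitely many $g_j=g(b_j,\mathbf w_j)$ with probability weights $Q_j$. The matrix with columns $\sqrt{Q_j}g_j$ equals $XH$, where $X$ has columns $\sqrt{P_i}x_i$ and $H=[\![\ell'(b_j+\mathbf w_j^\top x_i)]\!]$. Choose $H'$ of rank less than $k$ with $\|H-H'\|_{\rm op}\le s_k(R)$, and let $\Pi_Q$ project onto the range of $XH'$. Since $\|X\|_F\le1$,
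$$
\sum_jQ_j\,g_j^\top(I-\Pi_Q)g_j\le\|X(H-H')\|_F^2\le s_k(R)^2.
$$
Apply the minimax theorem to $\mathrm{tr}((I-A)\Sigma)$, where $A$ ranges over $\{0\preceq A\preceq I,\ \mathrm{tr}A\le k\}$ and $\Sigma$ over the closed convex hull of all $gg^\top$. It gives one $A$ with $g^\top(I-A)g\le s_k(R)^2$ for every $g=g(b,\mathbf w)$.

Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue at least $1/2$. Its rank is at most $2k$, and $I-\Pi\preceq2(I-A)$. Hence $\|(I-\Pi)g\|\le\sqrt2s_k(R)$ for every $g$. By convexity,
$$
g(b,\Pi\mathbf w)^\top(I-\Pi)\mathbf w\le F_P(b,\mathbf w)-F_P(b,\Pi\mathbf w)\le g(b,\mathbf w)^\top(I-\Pi)\mathbf w .
$$
Since $F_P(b,\Pi\mathbf w)=F_{\Pi P}(b,\mathbf w)$, the result follows. □

We also need the standard Rademacher bound for Lipschitz losses of linear functions [3]. If $\hat P_N$ is the empirical distribution of $N$ independent draws from $P$, then
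$$
\mathbb E\,\mathrm{dist}(P,\hat P_N)\le C/\sqrt N.\tag{2.2}
$$

**Properties of the singular values.** The following facts are proved in Part A of the Appendix.

**Proposition 1.**

(i) *The quantity $s_k(h;\rho)$ is nondecreasing in $\rho$ and is at most $k^{-1/2}\sup_{[-2\rho,2\rho]}|h|$. Also, $s_{2k}(h+\tilde h;\rho)\le s_k(h;\rho)+s_k(\tilde h;\rho)$.*

(ii) *Let $0<\Delta\le\rho$ and $|t|\le2\rho-\Delta$. Then $\sigma_k[\![h(t+\Delta u_i^\top v_j)]\!]\le s_k(h;\rho)$ for every configuration. Moreover,*
$$
|h(t+\tau)-h(t-\tau)|\le\sqrt{8k}\,s_k(h;\rho)\qquad\text{for }0\le\tau\le\Delta/\sqrt{2k}.
$$

(iii) *If $\ell$ is not affine on $(-2\rho,2\rho)$, then $c/k\le s_k(\rho)\le C/\sqrt k$.*

## 3. Algorithm and memory analysis

The algorithm uses a routine $\mathrm{Compress}(P)$ with three steps.

1. Project $P$ as in Theorem 2.1.
2. Choose $k^2$ projected points whose empirical distribution is within distance $C/k$ of $\Pi P$. They exist by (2.2).
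3. Round an orthonormal basis of the subspace to a $k^{-2}$-net of the unit ball of $\mathbb R^d$. Round the coordinate vector of each point to a $k^{-1}$-net of the unit ball of $\mathbb R^{2k}$. When decoding, project the reconstructed points onto the unit ball.

The last step moves each point by at most $2/k$, and the nets have at most $(3k^2)^d$ and $(3k)^{2k}$ elements. Thus a summary occupies $C(kd+k^3)\log k$ bits. By Proposition 1(iii),
$$
\mathrm{dist}(P,\mathrm{Compress}(P))\le Cs_k(R).\tag{3.1}
$$
Algorithm 1 combines this routine with merge-and-reduce [4] and online gradient descent [20].

---
**Algorithm 1** Online AUC maximization with projected summaries

1. **Input:** $k$ and $T$. Set $\mathbf w_1=0$, and keep an empty list of summaries for each label.
2. **For** $t=1,\dots,T$:
   - Play $\mathbf w_t$ and receive $(x_t,y_t)$.
   - Let $\tilde P$ be the mixture of the summaries of label $-y_t$, giving level $j$ a weight proportional to $2^j$.
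   - Set $\tilde L_t(\mathbf w)=F_{\tilde P}(y_t\mathbf w^\top x_t,-y_t\mathbf w)$, or $\tilde L_t=0$ if that list is empty.
   - Take a projected subgradient step of size $T^{-1/2}$ on $\tilde L_t$. Round to a $T^{-2}$-net of the ball of radius $R$ to obtain $\mathbf w_{t+1}$.
   - Compress the point mass at $x_t$ and add it, at level $0$, to the list of label $y_t$.
   - While this list has two summaries $P,P'$ of the same level $j$, replace them by $\mathrm{Compress}((P+P')/2)$ at level $j+1$.
---

Unlike the buffers of [12, 19], the summaries hold many more points than $d$-dimensional vectors. Our first main result says that no other use of memory is substantially better.

**Theorem 3.1.** *Let $0<r<R$ be such that $\ell$ is not affine on $(-2r,2r)$. The following hold for all $k\ge4$ and $T\ge2$.*

(a) *Algorithm 1 is deterministic and uses at most $C(kd+k^3)\log k\log T$ bits. On every stream, its average regret is at most*
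$$
C\,s_k(R)\log T+C/\sqrt T .
$$

(b) *If $d\ge Ck\log^2k$ and $S\le c\,kd/\log^2k$, then*
$$
V(S,d,T)\ge c\,s_k(r)/\log k-C/\sqrt T .
$$

For $d\ge Ck^2$, both parts concern $kd$ bits up to logarithmic factors. The proof of (b) needs a configuration of moderate dimension on which the loss is smooth. The next lemma, proved in Part B of the Appendix, supplies one without any smoothness assumption on $\ell$.

**Lemma 3.2.** *Let $r$ be as above, $r<r_1<R$ and $k\ge1$. For any sufficiently small constant $c_0>0$, put*
$$
\Delta=\frac{c_0}{\log 2k},\qquad\delta=\frac{\Delta}{4\sqrt k},\qquad h(t)=\mathbb E\,\ell'(t+\delta U),
$$
*where $U$ is uniform on $[-1,1]$. There exist $\rho\le r_1$, shifts $|b_j|\le\rho$, and a configuration with $\|v_j\|=1$ in dimension $q\le Ck/\Delta^2$, such that $\sigma:=\sigma_k[\![h(b_j+\rho u_i^\top v_j)]\!]$ has the following properties:*

- *$\sigma\ge s_{4k}(r)/16$;*
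- *$h$ is $(64k\sigma/\Delta)$-Lipschitz on $[-2\rho-\Delta,2\rho+\Delta]$.*

*Proof of Theorem 3.1.* (a) By (3.1), the triangle inequality and the convexity of $\mathrm{dist}$, a summary of level $j$ is within $C(j+1)s_k(R)$ of the $2^j$ examples it represents. There are $\mathcal O(\log T)$ levels, so $|\tilde L_t-L_t|\le Cs_k(R)\log T$ on the ball.

The functions $\tilde L_t$ are convex and $2G$-Lipschitz. Online gradient descent therefore has total regret $C\sqrt T$ on them [20]. Rounding changes each squared distance in its analysis by $\mathcal O(T^{-2})$, which adds $\mathcal O(1)$ in total. The iterate takes $Cd\log T$ bits, and there are $\mathcal O(\log T)$ summaries. This proves (a).

(b) We prove the bound for all $k\ge1$ with $s_{4k}(r)$ and $\log2k$ in place of $s_k(r)$ and $\log k$. Applying it to $\lfloor k/4\rfloor$ gives the statement. Take $r_1=(r+R)/2$ and the objects of Lemma 3.2.

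*Step 1: singular vectors.* Write
$$
H_{ij}:=h(b_j+\rho u_i^\top v_j)=\sum_l\sigma_l\varphi_l(i)\psi_l(j),
$$
with $(\varphi_l)$ orthonormal in $L^2(P)$ and $(\psi_l)$ orthonormal in $L^2(Q)$. Define vectors in $\mathbb R^k$ by
$$
\alpha_i=k^{-1/2}\big(\sigma\varphi_l(i)/\sigma_l\big)_{l\le k},\qquad\beta_j=k^{-1/2}\big(\psi_l(j)\big)_{l\le k}.
$$
Then $\sum_iP_i\alpha_i\alpha_i^\top\preceq I/k$ and $\sum_jQ_j\beta_j\beta_j^\top=I/k$. To obtain bounded vectors, let $Z=1+\sum_iP_i\|\alpha_i\|^2\le2$ and set
$$
P_i'=\frac{P_i(1+\|\alpha_i\|^2)}Z,\qquad\alpha_i'=\frac{Z\alpha_i}{1+\|\alpha_i\|^2}.
$$
Since $P'_i\alpha_i'=P_i\alpha_i$, we have
$$
\|\alpha_i'\|\le1,\qquad\sum_iP_i'\alpha_i'\alpha_i'^\top\preceq\frac2kI,\qquad\sum_iP_i'H_{ij}\alpha_i'=\sigma\beta_j.\tag{3.2}
$$
Let $J=\{j:\|\beta_j\|^2\ge1/2\}$, so that $\sum_{j\in J}Q_j\|\beta_j\|^2\ge1/2$. On $J$, put $\hat\beta_j=\beta_j/\|\beta_j\|$ and take probability weights $Q_j'\propto Q_j\|\beta_j\|^2$. Then
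$$
\sum_{j\in J}Q_j'\hat\beta_j\hat\beta_j^\top\preceq\frac2kI.\tag{3.3}
$$

*Step 2: the streams.* Split $\mathbb R^d=\mathbb R^q\times\mathbb R^{d'}$. The assumption on $d$ gives $d'\ge\max\{d/2,4k\}$. Let $\Xi:\mathbb R^k\to\mathbb R^{d'}$ be a uniformly random linear isometry. Put $\lambda=\sqrt{r_1/R}$ and $\mu=\sqrt{1-\lambda^2}$.

For a small constant $\omega_0$, let $n=\lceil T/2\rceil$, $n_1=\lfloor\omega_0n\rfloor$ and $\omega=n_1/n$. The claim is trivial for bounded $T$, so we may assume $\omega\ge\omega_0/2$. For each $j\in J$, the stream has three phases:

1. $n_1$ negative examples $x_i^-=-\big(\rho u_i/(\lambda R),\ \mu\Xi\alpha_i'\big)$, with independent indices $i\sim P'$;
2. $n-n_1$ copies of the negative example $x^\circ=\big(b_jv_j/(\lambda R)-z_j,\ 0\big)$, with $z_j$ chosen below;
3. $T-n$ positive examples $x_U^+=\big((b_j+\delta U)v_j/(\lambda R),\ 0\big)$, with independent copies of $U$.

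The first phase does not depend on $j$, and no loss is paid before the third. Define the convex function
$$
f(\mathbf w)=\omega\,\mathbb E_{i,U}\,\ell\big(\mathbf w^\top(x_U^+-x_i^-)\big)+(1-\omega)\,\mathbb E_U\,\ell\big(\mathbf w^\top(x_U^+-x^\circ)\big)
$$
and the point $\mathbf w^0=(\lambda Rv_j,0)$.

We choose $z_j$ to cancel the $\mathbb R^q$-component of the subgradient of $f$ at $\mathbf w^0$ given by $\ell'$. This component is $\omega\gamma_j+(1-\omega)\Phi(z_j)$, where $\|\gamma_j\|\le2G$, the vector $\gamma_j$ does not depend on $\Xi$, and
$$
\Phi(z)=\mathbb E_U\Big[\ell'(\delta U+\lambda Rv_j^\top z)\Big(z+\frac{\delta U}{\lambda R}v_j\Big)\Big].
$$
The map $\Phi$ is continuous. By right continuity, there is $t_1>0$ with $g_0:=-\ell'(t_1)>0$. Fix $\tau=\min\{1-\lambda,\ t_1/(2R)\}$, and take $c_0$ so small that $\delta\le\min\{t_1,\lambda R\tau\}/2$. Then $z^\top\Phi(z)\le-g_0\tau^2/2$ on the sphere $\|z\|=\tau$.

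For small $\omega_0$, the field $\omega\gamma_j+(1-\omega)\Phi$ therefore points inward on this sphere. By Brouwer's theorem it has a zero $z_j$ with $\|z_j\|\le\tau$. All examples now lie in the unit ball, and the last two phases do not depend on $\Xi$.

*Step 3: small regret requires knowledge of $\Xi$.* By (3.2), the subgradient at $\mathbf w^0$ is $(0,\omega\mu\sigma\Xi\beta_j)$. Hence every $\mathbf w$ with $\mathbb R^{d'}$-component $\zeta$ satisfies
$$
f(\mathbf w)\ge f(\mathbf w^0)+\omega\mu\sigma\,\zeta^\top\Xi\beta_j.\tag{3.4}
$$
Let $\eta=\Delta/400$, which is at most $\mu R$ for small $c_0$. Then $\mathbf w^*=(\lambda Rv_j,-\eta\Xi\hat\beta_j)$ is feasible.

Moving from $\mathbf w^0$ to $\mathbf w^*$ changes only the first term of $f$. Its arguments change by $-\mu\eta\,\alpha_i'^\top\hat\beta_j$, which is at most $\Delta$ in absolute value. The function $t\mapsto\mathbb E\,\ell(t+\delta U)$ has derivative $h$, so Lemma 3.2 and (3.2) give
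$$
f(\mathbf w^*)\le f(\mathbf w^0)-\omega\mu\sigma\eta\|\beta_j\|+64\,\omega\mu^2\sigma\eta^2/\Delta.\tag{3.5}
$$
Let $\zeta_j$ be the $\mathbb R^{d'}$-component of the learner's iterate, averaged over the third phase and over the variables $U$. It has norm at most $R$. Apart from $j$, it depends only on the random string and on the state at the end of the first phase.

In a round of the third phase, the new $U$ is independent of $\mathbf w_t$. By (2.2), the function $\mathbb E_UL_t$ is within $C/\sqrt T$ of $f$ in expected supremum norm on the ball. By (3.4) and (3.5), the expected regret per round of this phase is therefore at least
$$
\omega\mu\sigma\Big[\|\beta_j\|\big(\eta+\mathbb E\,\zeta_j^\top\Xi\hat\beta_j\big)-0.16\,\eta\Big]-\frac C{\sqrt T}.\tag{3.6}
$$

*Step 4: counting states.* Put $M=-\sum_{j\in J}Q_j'\zeta_j\hat\beta_j^\top$. By (3.3) and the Cauchy–Schwarz inequality, $\|M\|_F\le R\sqrt{2/k}$. For each value of the random string, $M$ takes at most $2^S$ values.

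A standard Gaussian $d'\times k$ matrix can be written as $\Xi Y$, with $Y\succeq0$ independent of $\Xi$. By rotation invariance, $\mathbb EY=yI$. Here $y$ is at least the expected smallest singular value of the Gaussian matrix, which is at least $\sqrt{d'}-\sqrt k\ge\sqrt{d'}/2$ [7]. Jensen's inequality gives
$$
\mathbb Ee^{\langle B,\Xi\rangle}\le e^{2\|B\|_F^2/d'}
$$
for every fixed matrix $B$. The maximal inequality for $2^S$ sub-Gaussian variables now yields
$$
-\sum_{j\in J}Q_j'\,\mathbb E\,\zeta_j^\top\Xi\hat\beta_j=\mathbb E\langle M,\Xi\rangle\le4R\sqrt{\frac S{kd'}}.
$$
If $S\le c\,kd/\log^22k$, this is at most $\eta/2$. Some $j\in J$ then has $\mathbb E\,\zeta_j^\top\Xi\hat\beta_j\ge-\eta/2$, and for this $j$ the bracket in (3.6) is at least $\eta/6$.

The third phase occupies at least a third of the rounds. The stream is independent of the learner's random string, so one of its realizations has at least the average expected regret. Since $\sigma\ge s_{4k}(r)/16$, this proves (b). □

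We next evaluate the trade-off. Call $p>0$ *attainable* if there is a constant $C_0$ such that $C_0d\varepsilon^{-p}\log^{C_0}T$ bits give $V\le\varepsilon$ whenever $0<\varepsilon<1/2$ and $d,T\ge\varepsilon^{-C_0}$. The *memory exponent* $\theta(\ell,R)$ is the infimum of the attainable $p$. It is governed by the function
$$
\kappa(p)=\sup\ \frac1\xi\log\big\|[\![e^{\mathrm i\xi u_i^\top v_j}]\!]\big\|_p,\qquad1\le p\le2,\tag{3.7}
$$
where the supremum is over all $\xi>0$ and all configurations.

**Proposition 2.** *The function $\kappa$ is a continuous decreasing bijection from $[1,2]$ onto $[0,1]$. For $1<p\le2$,*
$$
\sup_{0<\xi\le\pi/4}\frac{\log(\cos^p\xi+\sin^p\xi)}{p\,\xi}\ \le\ \kappa(p)\ \le\ \max_{0\le x\le1}\frac{x^{p-1}-x}{1+x^p}.\tag{3.8}
$$

Assume now that $\ell'$ grows at most exponentially on $\mathbb R$. Let $a\in[0,\infty]$ be the supremum of those $y>0$ for which $\ell'$ extends analytically, with at most exponential growth, to $|\mathrm{Im}\,z|<y$. Put $a=0$ if there is no such $y$. A point $t_0+\mathrm ia$ is *singular* if $\ell'$ cannot be continued analytically to a neighborhood of it. For $a=0$, this means that $\ell$ is not real analytic at $t_0$.

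**Theorem 3.3.** *We have $1\le\theta(\ell,R)\le\kappa^{-1}(\min\{a/R,1\})$. The equality*
$$
\theta(\ell,R)=\kappa^{-1}\big(\min\{a/R,1\}\big)
$$
*holds if $a\ge R$, or if there is a singular point $t_0+\mathrm ia$ with $|t_0|\le R$. When $a=0$, it is enough that $|t_0|<2R$.*

The proofs are in Parts C and D of the Appendix. If the boundary of the strip contains any singular point, the formula thus holds for all sufficiently large $R$.

## 4. Examples

Table 1 applies Theorem 3.3 to common surrogates.

**Table 1.** Memory exponents.

| Loss | $\ell(t)$ | Nearest singularity | $\theta(\ell,R)$ |
|---|---|---|---|
| Least square, exponential | $(1-t)^2$, $e^{-t}$ | none | $1$ |
| Logistic | $\log(1+e^{-t})$ | $\mathrm i\pi$ | $\kappa^{-1}(\min\{\pi/R,1\})$ |
| Soft hinge, $R\ge1$ | $\tau\log(1+e^{(1-t)/\tau})$ | $1+\mathrm i\pi\tau$ | $\kappa^{-1}(\min\{\pi\tau/R,1\})$ |
| Hinge, squared hinge, $R>1/2$ | $(1-t)_+$, $(1-t)_+^2$ | $1$ | $2$ |

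**The logistic threshold.** For $R\le\pi$, the logistic loss has the same exponent as the least square loss. For $R>\pi$, the exponent is continuous and strictly increasing in $R$. Convexity of $\kappa$ in $1/p$, shown in Part C, and the choice $\xi=\pi/4$ in (3.8) give
$$
\frac{4\log2}\pi\Big(\frac1p-\frac12\Big)\le\kappa(p)\le2\Big(\frac1p-\frac12\Big).
$$
Hence $2-\theta$ is of order $1/R$ for large $R$. Table 2 is obtained by evaluating the two one-dimensional expressions in (3.8) numerically and rounding outward.

**Table 2.** The exponent of the logistic loss.

| $R$ | $\le\pi$ | $2\pi$ | $4\pi$ | $10\pi$ |
|---|---|---|---|---|
| $\theta$ | $1$ | $[1.18,1.21]$ | $[1.42,1.47]$ | $[1.70,1.74]$ |

## 5. Conclusion

On streams in arbitrary order, the memory needed for AUC maximization is determined by the singular values of the kernel $\ell'(b+\mathbf w^\top x)$, and projecting the past is a nearly optimal way to use it. The exponent is then determined by the distance from the real line to the nearest singularity of the loss. Since $\theta\ge1$, the linear memory of [16, 17, 18] cannot be extended to arbitrary streams for any surrogate considered here.

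Three questions remain. First, we have no closed form for $\kappa$, only (3.7) and the enclosure (3.8). Second, the projection in Theorem 2.1 comes from a minimax argument, and we do not know how to find it in polynomial time. Third, the two parts of Theorem 3.1 match for $d\ge Ck^2$, and the trade-off in low dimension may be different.

## Appendix

### A. Proof of Proposition 1

(i) Monotonicity follows by shrinking the $u_i$. The upper bound follows from $k\sigma_k^2\le\|\cdot\|_F^2$, and subadditivity from Weyl's inequality.

(ii) Write $t=b+(\rho-\Delta)e$ with $|b|\le\rho$ and $|e|\le1$, and put $\lambda=\Delta/\rho$. The vectors
$$
\tilde u_i=(\sqrt{1-\lambda},\sqrt\lambda u_i),\qquad\tilde v_j=(e\sqrt{1-\lambda},\sqrt\lambda v_j)
$$
lie in the unit ball and satisfy $b+\rho\tilde u_i^\top\tilde v_j=t+\Delta u_i^\top v_j$. This proves the first claim.

For the second, take a Hadamard matrix $H$ whose order $n$ is a power of two with $k<n\le2k$. Use uniform weights, the standard basis vectors $u_i$, and the columns $v_j$ of $\tau H/\Delta$. The resulting matrix is
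$$
\frac{h(t+\tau)-h(t-\tau)}{2n}H
$$
plus a matrix of rank at most one. Its $k$-th singular value is therefore at least $|h(t+\tau)-h(t-\tau)|/(2\sqrt n)$.

(iii) The upper bound follows from (i). For a small fixed $\Delta$, the monotone function $\ell'$ is not constant on $[-2\rho+\Delta,2\rho-\Delta]$. Divide this interval into $\mathcal O(\sqrt k)$ pieces of length at most $2\Delta/\sqrt{2k}$. On one piece $\ell'$ increases by at least $c/\sqrt k$, and (ii) applies. □

### B. Proof of Lemma 3.2

Put $m=\lfloor(r_1-r)/\Delta\rfloor$. For $0\le l\le m$, let $\rho_l=r+l\Delta$ and $S_l=s_{2k}(h;\rho_l)$. The function $h$ is nondecreasing, and $h(t-\delta)\le\ell'(t)\le h(t+\delta)$. Also,
$$
h'(t)=\frac{\ell'(t+\delta)-\ell'(t-\delta)}{2\delta}\quad\text{almost everywhere}.
$$
For $|t|\le2\rho_l-\Delta$, Proposition 1(ii) gives $h(t+2\delta)-h(t-2\delta)\le4\sqrt kS_l$. On this range, therefore,
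$$
|\ell'-h|\le4\sqrt k\,S_l,\qquad0\le h'\le8kS_l/\Delta.\tag{B.1}
$$
The first inequality and Proposition 1(i) give
$$
s_{4k}(r)\le S_0+\frac{4\sqrt kS_1}{\sqrt{2k}}\le4S_1.
$$
Thus $c/k\le S_1\le\dots\le S_m\le G$, with $c$ independent of $c_0$. For small $c_0$ we have $2^{m-1}c/k>G$, so $S_{l+1}\le2S_l$ for some $1\le l<m$. Set $\rho=\rho_l$. By (B.1) at index $l+1$, the function $h$ is Lipschitz on $[-2\rho-\Delta,2\rho+\Delta]$ with constant $16kS_l/\Delta$.

Choose a configuration and shifts at radius $\rho$ with $\sigma_{2k}\ge S_l/2$. Project all its vectors onto the top $q_0=\lceil(64R/\Delta)^2k\rceil$ eigenvectors of $\sum_iP_iu_iu_i^\top$. The remaining eigenvalues are at most $1/q_0$. Hence the matrix changes in Frobenius norm by at most
$$
\frac{16kS_l}\Delta\cdot\frac R{\sqrt{q_0}}\le\frac{\sqrt k\,S_l}4.
$$
By Weyl's inequality, the new matrix has $\sigma=\sigma_k\ge S_l/4$. This gives both assertions. Finally, one extra coordinate, equal to zero for all $u_i$, makes every $v_j$ a unit vector. □

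### C. Proof of Proposition 2

We first record a fact that is also used in Part D. For every matrix $K$,
$$
\|(K_{ij}\,u_i^\top v_j)_{i,j}\|_p\le\|K\|_p.\tag{C.1}
$$
The matrix on the left is $\mathcal U^\top(K\otimes I)\mathcal V$, where $\mathcal Ue_i=e_i\otimes u_i$ and $\mathcal Ve_j=e_j\otimes v_j$ are contractions. This proves (C.1) for the operator norm. Duality gives $p=1$, and interpolation gives the remaining $p$.

Expanding the exponential and using (C.1) gives $\kappa(p)\le1$. For $u,v$ uniform on $\{\pm1\}$, the singular values are $|\cos\xi|$ and $|\sin\xi|$. This proves the lower bound in (3.8), including at $p=1$. In particular, $\kappa(1)=1$ and $\kappa(p)>0$ for $p<2$. Also $\kappa(2)=0$, since the Frobenius norm is $1$.

As a function of $1/p$, $\kappa$ is a supremum of continuous convex functions, and it is finite on $[1/2,1]$. It is therefore convex and continuous. It vanishes only at $1/2$, so it is strictly increasing in $1/p$.

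For the upper bound we adapt the computation of entangling rates in [5]. Let $\Psi(\xi)=[\![e^{\mathrm i\xi u_i^\top v_j}]\!]$, padded with zeros to be square. Then
$$
\Psi'=\mathrm i\sum_mA_m\Psi B_m,
$$
where the diagonal matrices $A_m,B_m$ hold the $m$-th coordinates of the $u_i$ and $v_j$. We have $\sum_mA_m^2\preceq I$ and $\sum_mB_m^2\preceq I$.

Fix $\xi$. Express $A_m$ in a left singular basis of $\Psi$ and $B_m$ in the corresponding right singular basis. Put $z_{kl}=\sum_m(A_m)_{kl}(B_m)_{lk}$. These matrices are Hermitian, so $z_{lk}=\bar z_{kl}$. The Cauchy–Schwarz inequality gives $\sum_l|z_{kl}|\le1$.

Let $\bar\kappa$ be the right side of (3.8). For $p>1$,
$$
\begin{aligned}
\frac d{d\xi}\|\Psi\|_p^p
&=-p\sum_{k<l}\big(\sigma_k^{p-1}\sigma_l-\sigma_l^{p-1}\sigma_k\big)\,\mathrm{Im}\,z_{kl}\\
&\le p\bar\kappa\sum_{k<l}(\sigma_k^p+\sigma_l^p)|z_{kl}|\le p\bar\kappa\|\Psi\|_p^p .
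\end{aligned}
$$
Since $\|\Psi(0)\|_p=1$, we get $\|\Psi(\xi)\|_p\le e^{\bar\kappa\xi}$. □

### D. Final memory exponent

The lower bound rests on the following lemma, which turns summability of singular values into analytic continuation. Its use of frequency windows is modeled on the theory of analytic wave front sets [14], but the proof is self-contained. We write $\hat h(\xi)=\int h(t)e^{-\mathrm i\xi t}dt$.

**Lemma D.1.** *Let $1<p<2$ and $\kappa(p)\rho>a$. Suppose that $\|[\![\ell'(t+\rho u_i^\top v_j)]\!]\|_p$ is bounded over all configurations and all $t$ in a neighborhood of $t_0$. Then $t_0+\mathrm ia$ is not singular.*

*Proof.* Translate so that $t_0=0$ and the hypothesis holds for $|t|\le2r_0$. By (C.1) and a power series expansion, it also holds for $h(t)=e^{-t^2}\ell'(t)$. Shifting the contour of integration shows that $A(\xi):=\hat h(\xi)e^{a|\xi|}$ satisfies
$$
|A(\xi)|\le C_\epsilon e^{\epsilon|\xi|}\qquad\text{for every }\epsilon>0.\tag{D.1}
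$$

*Step 1: a frequency window from tensor powers.* By (3.7), there are a configuration and $\xi_1>0$ for which the $p$-norm in (3.7) exceeds $e^{a\xi_1/\rho}$. Choose a matrix $B$ of dual norm one that attains this norm, and put
$$
\nu(\xi)=\sum_{i,j}B_{ij}\sqrt{P_iQ_j}\,e^{\mathrm i\xi u_i^\top v_j}.
$$
Then $|\nu(0)|\le1$ and $|\nu(\xi_1)|>e^{a\xi_1/\rho}$.

Form the product of $n$ copies of this configuration and $n$ copies with $v_j$ replaced by $-v_j$. Its vectors are concatenations scaled by $(2n)^{-1/2}$. Pair its matrix for $h$ with $B^{\otimes n}\otimes\bar B^{\otimes n}$, which has dual norm one. Then average over the shift $t+Z$, where $Z$ is the mean of $2n$ independent uniform variables on $[-\tau,\tau]$ and $\tau\le r_0$. Fourier inversion gives
$$
\Big|\int\hat h(\xi)\,m(\xi/n)^ne^{\mathrm it\xi}d\xi\Big|\le C\quad\text{for }|t|\le r_0,
$$
where
$$
m(s)=|\nu(\rho s/2)|^2\Big(\frac{\sin(\tau s/2)}{\tau s/2}\Big)^2.
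$$
The function $m$ is nonnegative, extends to an entire function, and tends to zero at $\pm\infty$.

For small $\tau$, the maximum $\Lambda$ of $m(s)e^{-a|s|}$ exceeds $1$. It is attained at some $s_0\ne0$. Replacing all $v_j$ by $-v_j$ if necessary, we may assume $s_0>0$. Put
$$
W(s)=\Lambda^{-1}m(s)e^{-a|s|},\qquad g_n(t)=\int A(\xi)W(\xi/n)^ne^{\mathrm it\xi}d\xi .
$$
Then
$$
\sup_{|t|\le r_0}|g_n(t)|\le C\Lambda^{-n},\qquad\|g_n\|_{L^2}\le e^{o(n)}.\tag{D.2}
$$
The second bound follows from Plancherel's theorem. If $a=0$, use $A\in L^2$ and $W\le1$. If $a>0$, use (D.1), $W\le1$, and $W(s)\le e^{-a|s|/2}$ for large $|s|$.

*Step 2: changing the window.* Choose a compact interval $I\subset(0,\infty)$, centered at $s_0$, on which $W>0$. For a large integer $K$, let
$$
\Gamma(s)=\big((s/s_0)e^{1-s/s_0}\big)^K,\qquad\phi=\log(\Gamma/W).
$$
On $I$ we have $\log W\ge-C(s-s_0)^2$ and $\log\Gamma\le-cK(s-s_0)^2$. Fix $K$ so that $\phi\le0$ on $I$, with strict inequality at both endpoints. Since $\phi$ is real on $I$ and analytic near $I$,
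$$
\mathrm{Re}\,\phi(s+\mathrm i\tau')\le\phi(s)+C\tau'^2
$$
for $s\in I$ and small real $\tau'$.

For $0\le j<K$, define
$$
\mu_n(t)=\int_Is^je^{n\phi(s)-\mathrm inst}ds.
$$
These functions are uniformly bounded. For $|t|\ge r_0$, move the contour to $I-\mathrm i\tau_1\,\mathrm{sign}(t)$, with a small fixed $\tau_1>0$. The horizontal part contributes at most $Ce^{n(C\tau_1^2-\tau_1|t|)}$. Each vertical part contributes at most $Ce^{-cn}/|t|$, because $\phi$ is negative at the endpoints. Hence $|\mu_n(t)|\le Ce^{-cn}/|t|$ for $|t|\ge r_0$.

Parseval's identity gives
$$
2\pi\int_IA(ns)s^j\Gamma(s)^nds=\int g_n(t)\mu_n(t)\,dt .
$$
Splitting the right side at $|t|=r_0$ and using (D.2), we see that it is exponentially small in $n$. On $(0,\infty)\setminus I$ we have $\Gamma(s)\le e^{-c(1+s)}$. By (D.1), the integral on the left remains exponentially small when extended to $(0,\infty)$.

*Step 3: analytic continuation.* Substitute $\xi=ns$, and put $y=K/s_0$ and $N=Kn+j$. Since $N!\ge(Kn/e)^{Kn}$, Step 2 yields
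$$
\frac{y^N}{N!}\Big|\int_0^\infty A(\xi)\,\xi^Ne^{-y\xi}d\xi\Big|\le Ce^{-cN}
$$
for all large $N$.

The function $f(z)=\int_0^\infty\hat h(\xi)e^{\mathrm i\xi z}d\xi$ is analytic for $\mathrm{Im}\,z>-a$. The last estimate says that its Taylor series at $\mathrm i(y-a)$ has radius of convergence greater than $y$. Thus $f$ continues analytically to a neighborhood of $-\mathrm ia$.

If $a>0$, then $2\pi h(z)=f(z)+\overline{f(\bar z)}$ in the strip, and the second term is analytic for $\mathrm{Im}\,z<a$. So $h$ is analytic at $-\mathrm ia$, and by reflection at $\mathrm ia$.

If $a=0$, then $\pi^{-1}\mathrm{Re}f$ is the Poisson integral of $h$. It therefore agrees with $h$ almost everywhere near $0$, and everywhere near $0$ by right continuity.

In both cases, $\ell'(z)=e^{z^2}h(z)$ is analytic at $\mathrm ia$. □

*Proof of Theorem 3.3.* We begin with two consequences of Theorem 3.1.

First, if $s_k(R)=\mathcal O(k^{-1/p})$ with $p\le2$, then $p$ is attainable. Indeed, take $k=\lceil(C\varepsilon^{-1}\log T)^p\rceil$ in part (a), and note that $k^2\le Cd\log^4T$ when $d\ge\varepsilon^{-4}$.

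Second,
$$
\sum_ks_k(r)^p<\infty\qquad\text{whenever }p>\theta(\ell,R)\text{ and }r<R.\tag{D.3}
$$
By monotonicity we may take $r$ close to $R$. Choose an attainable $p_1$ and $p_1<p_2<p$. Apply part (b) with $\varepsilon=k^{-1/p_2}$ and with $d=T$ a large fixed power of $k$. For large $k$, the memory allowed by $p_1$ is below $c\,kd/\log^2k$. Hence $s_k(r)\le Ck^{-1/p_2}\log k$, which proves (D.3). Together with Proposition 1(iii), this gives $\theta\ge1$.

*Upper bound.* If $a=0$, then $s_k(R)\le C/\sqrt k$ gives $\theta\le2$. Otherwise, take $\kappa^{-1}(\min\{a/R,1\})<p\le2$, so that $\kappa(p)R<a$. With $h(t)=e^{-t^2}\ell'(t)$, we have $|\hat h(\xi)|\le C_ye^{-y|\xi|}$ for every $y<a$.

Multiplying columns by $e^{\mathrm i\xi b_j}$ preserves singular values. By (C.1), entrywise multiplication by $b_j+Ru_i^\top v_j$ increases the $p$-norm by a factor of at most $2R$. Fourier inversion and (3.7) therefore give
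$$
\big\|[\![\ell'(b_j+Ru_i^\top v_j)]\!]\big\|_p\le\frac{e^{4R^2}}{2\pi}\int|\hat h(\xi)|\,e^{\kappa(p)R|\xi|}d\xi<\infty,
$$
uniformly over configurations and shifts. Thus $s_k(R)=\mathcal O(k^{-1/p})$, and $p$ is attainable. This also settles the case $a\ge R$.

*Lower bound.* Let $a<R$, and let $t_0+\mathrm ia$ be a singular point as in the statement. Suppose that $\theta<p<\kappa^{-1}(a/R)$. Then $1<p<2$ and $\kappa(p)R>a$.

Choose $0<\rho<R$ with $\kappa(p)\rho>a$ and $|t_0|+\rho<2R$. If $|t_0|\le R$, any $\rho$ close to $R$ works. If $a=0$ and $|t_0|<2R$, any small $\rho$ works. Next choose $r\in(\rho,R)$ with $|t_0|+\rho<2r$.

For all $t$ near $t_0$ and all configurations, Proposition 1(ii) and (D.3) give
$$
\big\|[\![\ell'(t+\rho u_i^\top v_j)]\!]\big\|_p^p\le\sum_ks_k(r)^p<\infty .
$$
By Lemma D.1, the point $t_0+\mathrm ia$ is not singular, a contradiction. □

## References

[1] M. Alishahi, A. Munteanu, S. Omlor and J. M. Phillips, Optimal dimension-free sampling for regularized classification, preprint, arXiv:2605.23726.

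[2] A. Andoni, C. Burns, Y. Li, S. Mahabadi and D. P. Woodruff, Streaming complexity of SVMs, in *APPROX/RANDOM*, 2020.

[3] P. L. Bartlett and S. Mendelson, Rademacher and Gaussian complexities: Risk bounds and structural results, *J. Mach. Learn. Res.*, **3** (2002), 463–482.

[4] J. L. Bentley and J. B. Saxe, Decomposable searching problems I: Static-to-dynamic transformation, *J. Algorithms*, **1** (1980), 301–358.

[5] A. M. Childs, D. W. Leung, F. Verstraete and G. Vidal, Asymptotic entanglement capacity of the Ising and anisotropic Heisenberg interactions, *Quantum Inf. Comput.*, **3** (2003), 97–105.

[6] P. G. Constantine, E. Dow and Q. Wang, Active subspace methods in theory and practice: Applications to kriging surfaces, *SIAM J. Sci. Comput.*, **36** (2014), A1500–A1524.

[7] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. 1, (2001), 317–366.

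[8] W. Gao, R. Jin, S. Zhu and Z. H. Zhou, One-pass AUC optimization, in *International Conference on Machine Learning*, (2013), 906–914.

[9] M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff, Frequent Directions: Simple and deterministic matrix sketching, *SIAM J. Comput.*, **45** (2016), 1762–1792.

[10] J. A. Hanley and B. J. McNeil, The meaning and use of the area under a receiver operating characteristic (ROC) curve, *Radiology*, **143** (1982), 29–36.

[11] J. H. Huggins, R. P. Adams and T. Broderick, PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference, in *Advances in Neural Information Processing Systems*, 2017.

[12] P. Kar, B. Sriperumbudur, P. Jain and H. Karnick, On the generalization ability of online learning algorithms for pairwise loss functions, in *International Conference on Machine Learning*, (2013), 441–449.

[13] Y. Li, R. Wang and D. P. Woodruff, Tight bounds for the subspace sketch problem with applications, in *ACM-SIAM Symposium on Discrete Algorithms*, 2020.

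[14] J. Sjöstrand, Singularités analytiques microlocales, *Astérisque*, **95** (1982).

[15] T. Yang and Y. Ying, AUC maximization in the era of big data and AI: A survey, *ACM Comput. Surv.*, **55** (2022).

[16] Z. Yang, Y. Lei, P. Wang, T. Yang and Y. Ying, Simple stochastic and online gradient descent algorithms for pairwise learning, in *Advances in Neural Information Processing Systems*, 2021.

[17] Z. Yang, W. Shen, Y. Ying and X. Yuan, Stochastic AUC optimization with general loss, *Commun. Pure Appl. Anal.*, **19** (2020), 4191–4212.

[18] Y. Ying, L. Wen and S. Lyu, Stochastic online AUC maximization, in *Advances in Neural Information Processing Systems*, 2016.

[19] P. Zhao, S. C. H. Hoi, R. Jin and T. Yang, Online AUC maximization, in *International Conference on Machine Learning*, 2011.

[20] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in *International Conference on Machine Learning*, 2003.
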